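# An Exact Linear-Time Solver for Weston-Watkins SVM Subproblems with Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for the Weston-Watkins support vector machine minimize the dual objective over one working set of samples at a time. For $k$ classes and a single sample, Wang and Scott (2021) solved this subproblem exactly in $O(k\log k)$ time. We solve it for $m$ samples, exactly and deterministically, in $\mathrm{poly}(m)\,k\log^2(2\kappa)$ arithmetic operations, where $\kappa$ is the condition number of their Gram matrix. For an arbitrary Gram matrix, even a singular one, $\mathrm{poly}(m)\,k+2^{\mathrm{poly}(m)}$ operations suffice. Linear dependence on $k$ is optimal. Earlier techniques reach it only at the price of a factor exponential in $m$.

## 1 Introduction

The multiclass SVM of Weston and Watkins (1999), or WW-SVM, is usually trained through its dual, which has a block of $k$ variables for each sample. A decomposition method picks a working set of $m$ samples and optimizes their blocks while the others stay fixed (Hsu and Lin, 2002; Keerthi et al., 2008).

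For $m=1$, Wang and Scott (2021, Theorem 3.4) compute the exact minimizer in $O(k\log k)$ time by sorting the breakpoints of a scalar equation. They leave open the kernel case and the true complexity of the subproblem.

For $m>1$, the scalar equation becomes a piecewise affine equation in $m$ unknowns. Each class contributes up to $3^m$ pieces, and these have no order to sort by.

We show that the subproblem can nevertheless be solved in time linear in $k$ and polynomial in $m$ and $\log\kappa$, for any kernel. Once $k\ge 2^{\mathrm{poly}(m)}$, the dependence on $\kappa$ disappears. The main tool is a deterministic partition of a point set, computed in time linear in its size and polynomial in its dimension.

### 1.1 Related works

The case $m=1$ is a continuous quadratic knapsack problem, which median search solves in $O(k)$ time (Brucker, 1984; Pardalos and Kovoor, 1990). We claim no novelty for that case.

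The closest work is that of Megiddo and Tamir (1993), who solve separable quadratic programs with a fixed number of equality constraints in linear time. They use the multidimensional search of Megiddo (1984). Even after the refinements of Clarkson (1986) and Dyer (1986), this search multiplies the running time by $2^{O(m^2)}$ for $m$ constraints. Our blocks are not separable, but their method adapts, and Lemma A.5 is that adaptation. Cslovjecsek et al. (2021) pay a similar factor for block-structured linear programs. For ordinary linear programs, Clarkson (1995) used random sampling to move the exponential factor off the leading term.

Another line of work identifies active constraints from approximate solutions (Tardos, 1986; Granot and Skorin-Kapov, 1990; Cui et al., 2026). These algorithms guarantee one new constraint per round, so their bounds are superlinear in the number of variables. We use their principle, but make the cost of a round proportional to the number of constraints it identifies. For this we combine barycentric spanners (Awerbuch and Kleinberg, 2008) with peeling (Agarwal et al., 2008).

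Our partition plays the role of a partition tree (Matoušek, 1992), which is normally built in fixed dimension. It is inspired by the Forster transform (Forster, 2002), which Hopkins et al. (2020) used to infer many signs at once. Diakonikolas et al. (2023) and Dadush and Ramachandran (2024) approximate this transform in strongly polynomial time. We need only a weaker structure, akin to the same-type families of Bárány and Valtr (1998), and we build it in linear time.

We know of no earlier exact solver for the subproblem that is both linear in $k$ and polynomial in $m$.

### 1.2 Notations

Write $[n]=\{1,\dots,n\}$ and $D=m+1$. The symbol $\mathrm{poly}(m)$ means $D^{O(1)}$ with an absolute constant. The norm $\|\cdot\|$ is Euclidean. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. Signs take values in $\{-,0,+\}$.

Time counts arithmetic operations, square roots and comparisons on real numbers. Supplementary sections carry the prefix "A".

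## 2 Weston-Watkins kernel SVM

Let $(x_i,y_i)_{i\in[n]}$ be the training data, with $y_i\in[k]$ and $k\ge2$. Let $K_{is}$ be the value of a positive semidefinite kernel at $(x_i,x_s)$, and fix $C>0$.

### 2.1 Dual of the kernel SVM

Without offsets, the dual problem is to minimize
$$f(\boldsymbol\alpha)=\frac12\sum_{i,s\in[n]}K_{is}\sum_{j\in[k]}\alpha_{ij}\alpha_{sj}-\sum_{i\in[n]}\sum_{j\ne y_i}\alpha_{ij}$$
subject to $0\le\alpha_{ij}\le C$ for $j\ne y_i$ and $\sum_j\alpha_{ij}=0$ for every $i$.

### 2.2 Solving the dual with working sets

Number the samples so that the working set is $[m]$. The *subproblem* is to minimize $f$ over the feasible $\alpha_{ij}$ with $i\le m$, keeping the other variables fixed. Let $\mathbf K=(K_{is})_{i,s\in[m]}$.

## 3 Reparametrization of the subproblem

We group the variables by class. Put $a_j=(\alpha_{1j},\dots,\alpha_{mj})^\top$ and
$$B_j=\{a\in\mathbb R^m:\ 0\le [a]_i\le C\text{ whenever }y_i\ne j\}.$$

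**Theorem 3.1.** *Let $\mathbf K$ be positive semidefinite and let $v_1,\dots,v_k\in\mathbb R^m$. For the problem*
$$\min\ \sum_{j=1}^k\Big(\tfrac12a_j^\top\mathbf Ka_j-v_j^\top a_j\Big)\quad\text{s.t.}\quad a_j\in B_j,\quad\sum_{j=1}^ka_j=0,\tag{1}$$
*there are deterministic algorithms with the following guarantees.*

*(a) If $\mathbf K$ is positive definite with condition number $\kappa$, the unique minimizer is computed in time $\mathrm{poly}(m)\,k\log^2(2\kappa)$.*

*(b) For every $\mathbf K$, a minimizer is computed in time $\mathrm{poly}(m)\,k+2^{\mathrm{poly}(m)}$.*

Neither bound depends on $C$ or the $v_j$. The output has $mk$ entries, so the dependence on $k$ is optimal.

To recover the problem of Wang and Scott, take $m=1$, $\mathbf K=1$, $y_1=1$ and $v_1=0$. Eliminating $a_1$ leaves $\frac12\|b\|^2+\frac12(\sum_jb_j)^2-v^\top b$ on $[0,C]^{k-1}$.

**Proposition 3.2.** *The subproblem is (1) with $[v_j]_i=\mathbf 1\{j\ne y_i\}-\sum_{s>m}K_{is}\alpha_{sj}$.*

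*Proof.* The constraints coincide. The quadratic terms of $f$ with $i,s\le m$ sum to $\frac12\sum_ja_j^\top\mathbf Ka_j$, and its other nonconstant terms sum to $-\sum_jv_j^\top a_j$. ∎

## 4 Sketch of proof of Theorem 3.1

Complete proofs are in the supplementary materials.

### 4.1 Intuition

Suppose $\mathbf K$ is positive definite. For a box $B$, let
$$a_B(p)=\arg\min_{a\in B}\ \tfrac12a^\top\mathbf Ka-p^\top a .$$
Dualizing the equality constraint reduces (1) to finding the zero $z^*\in\mathbb R^m$ of
$$F(z)=\sum_ja_{B_j}(v_j+z).\tag{2}$$

*Many classes.* All but at most $m$ classes have the box $[0,C]^m$, so their terms in (2) are translates of one piecewise affine map. If a group of points $v_j+z$ lies in a single piece, its contribution depends only on its size and its sum. We group the $v_j$ once, so that for every $z$ only an exponentially small fraction of the classes needs individual attention. This saving cancels the exponential overhead of multidimensional search.

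*Few classes.* If $k\le2^{\mathrm{poly}(m)}$, factors of $\log k$ are harmless. Ignoring a bound whose slack and multiplier at the optimum are both tiny changes $z^*$ very little. We therefore extract a set of classes that contains the bounds farthest from this degenerate state, and ignore all other bounds. An approximate solution then reveals the status of a $1/\mathrm{poly}(m)$ fraction of the extracted bounds.

### 4.2 A walk through of the solver

These ideas give two subroutines.

- The *bundle solver* (Section A.4) takes time $\mathrm{poly}(m)\,k+2^{D^{c}}$ for an absolute constant $c$.
- The *peeling solver* (Section A.6) takes time $\mathrm{poly}(m)\,k\log^2k\,\log^2(2\kappa)$.

Part (b) uses the bundle solver alone. Part (a) uses it when $k\ge2^{D^c}$ and uses the peeling solver otherwise.

## 5 Discussions and future works

Exact minimization over many samples at once has the same order of growth in $k$ as minimization over one. This is a complexity result: the polynomials in $m$ have high degree, and we have not implemented the solvers or bounded the bit length of intermediate numbers.

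For small $k$, our polynomial bound retains the factor $\log^2(2\kappa)$. Already at $k=2$, problem (1) is an arbitrary convex quadratic program on a cube, so removing this factor is a question about quadratic programming in general. It would also be useful to allow offsets.

# Supplementary materials

Except at the end of Section A.4, $\mathbf K$ is positive definite. Divide $\mathbf K$ and the $v_j$ by $\operatorname{tr}\mathbf K$, and redefine $\kappa=\operatorname{tr}\mathbf K^{-1}$. This is at most $m^2$ times the condition number, and
$$\kappa^{-1}\mathbf I\preceq\mathbf K\preceq\mathbf I.$$
Only the peeling solver needs to carry out this scaling. From now on $n$ is a generic count.

## A.1 Boxes, patterns and systems

A *box* is a product of $m$ nonempty closed intervals, its *sides*. A *bound* is a finite endpoint of a side that is not a single point. A box without bounds is *flat*.

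Let $\pi$ be a flat box whose sides equal $\mathbb R$ exactly on $J\subseteq[m]$. Then $a_\pi$ is affine, and its Jacobian $\mathbf G_J$ is $(\mathbf K_{JJ})^{-1}$ padded with zeros.

A *pattern* of $B$ is a flat box obtained by replacing each non-point side with $\mathbb R$ or with one of its finite endpoints. A pattern $\pi$ is *valid at $p$* if $a_\pi(p)\in B$ and $[\mathbf Ka_\pi(p)-p]_i$ is nonnegative where $\pi$ selects a lower bound and nonpositive where it selects an upper bound. By the KKT conditions, some pattern is valid at each $p$, and validity implies $a_B(p)=a_\pi(p)$.

Thus a valid pattern can be read off from the signs at $p$ of a list $\mathcal H_B$ of at most $N=2m3^m$ affine functions.

A *system* is a choice of boxes $B_1,\dots,B_k$ such that the $i$-th side of $B_{y_i}$ is $\mathbb R$ for every $i$. Its *residual* $F$ is given by (2).

**Lemma A.1.** *Each $a_B$ is $\kappa$-Lipschitz. The residual of a system is $k\kappa$-Lipschitz and is the gradient of a $1$-strongly convex function $\Phi$. In particular, it has a unique zero $z^*$, and*
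$$\|z-z'\|\le\|F(z)-F(z')\|.\tag{3}$$
*For the original boxes, the vectors $a_{B_j}(v_j+z^*)$ solve (1).*

*Proof.* The map $a_B$ is the gradient of the conjugate of a strongly convex function, so it is continuous. Along any segment it agrees piecewise with finitely many maps $a_\pi$. Their Jacobians satisfy $\mathbf I_J\preceq\mathbf G_J\preceq\kappa\mathbf I_J$, where $\mathbf I_J$ is the coordinate projection. Every pattern of $B_{y_i}$ has $i\in J$. Hence the Jacobians of the pieces of $F$ lie between $\mathbf I$ and $k\kappa\mathbf I$.

The vectors $a_{B_j}(v_j+z^*)$ are feasible and minimize the Lagrangian, so they are optimal. ∎

## A.2 Bundles

**Definition A.2.** Consider a list of nonzero vectors in $\mathbb R^D$. A *bundle* consists of a linearly independent *frame* $u_1,\dots,u_r\in\mathbb R^D$ and disjoint sublists $P_1,\dots,P_r$ of equal size, its *parts*. Every vector in $P_b$ must be a positive multiple of $u_b+\sum_lx_lu_l$ for some $x$ with $\|x\|_1\le\frac14$. The *tests* of the bundle are the vectors $u_b\pm u_{b'}$ with $b\le b'$.

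Let $h$ be a linear functional and let $b$ maximize $|h(u_b)|$. Since $|\sum_lx_lh(u_l)|\le\frac14|h(u_b)|$, the sign of $h$ throughout $P_b$ is that of $h(u_b)$. The signs of $h$ on the tests determine such a $b$ and this sign. We say that they *certify* $P_b$.

**Lemma A.3.** *Given $n$ nonzero vectors in $\mathbb R^D$, one can find in time $\mathrm{poly}(m)\,n$ at most $2^{\mathrm{poly}(m)}$ disjoint bundles that cover at least $n/2$ of them. Hence, for every linear functional, the certified parts contain at least $n/(2D)$ vectors.*

*Proof.* We freely rescale input vectors by positive numbers. A *pack of rank $r$* consists of linear coordinates $(w,\bar w)\in\mathbb R^r\times\mathbb R^{D-r}$ and a nonempty family of disjoint ordered $r$-tuples of input vectors. The $w$-parts of each tuple must be the columns of a matrix $\mathbf U$ with
$$\|\mathbf U-\mathbf I\|_1\le\tfrac14.$$
Its $\bar w$-parts are then the columns of $\mathbf{AU}$ for a unique matrix $\mathbf A$, the *slope* of the tuple. Tuples of slope zero form a bundle whose frame is the first $r$ coordinate vectors.

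Initially, scale every vector to have maximum norm $1$. Grouping by the position and sign of a largest entry gives at most $2D$ packs of rank $1$.

*One round.* Process each pack as follows, where $t$ is its number of tuples. If $t<4$, retire each vector as a bundle by itself. Otherwise, if $r=D$, retire the pack as one bundle.

In the remaining case, let $\mathbf A_0$ be the entrywise median of the slopes, and replace $\bar w$ by $\bar w-\mathbf A_0w$. Every entry of the slopes now has median zero. Write $|\mathbf A|$ for the largest absolute entry. Call the $q=\lfloor t/4\rfloor$ tuples with largest $|\mathbf A|$ *donors*, and let $\rho$ be the least value of $|\mathbf A|$ among them. If $\rho=0$, retire the non-donors as one bundle and keep the donors as a pack.

Suppose $\rho>0$. For a donor of slope $\mathbf A'$, choose $(i,b)$ with $|A'_{ib}|=|\mathbf A'|$. At least $t/2-q\ge q$ non-donors have $A_{ib}A'_{ib}\le0$. We can therefore greedily give each donor its own non-donor partner with this property. Move the donor's $b$-th vector to the end of its partner. We now regroup the tuples into packs.

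The untouched tuples remain a pack. Shortened donors with the same $b$ form a pack of rank $r-1$ once $w_b$ is counted as part of $\bar w$. They vanish if $r=1$.

Group the lengthened tuples by $i$, and use $(w,\bar w_i/\rho)$ as the first $r+1$ coordinates. Fix one such tuple. Let $\gamma$ and $\gamma'$ be row $i$ of $\mathbf A/\rho$ and $\mathbf A'/\rho$ for the partner and the donor. Then
$$\|\gamma\|_\infty\le1\le s:=|\gamma'_b|=\|\gamma'\|_\infty,\qquad\gamma_b\gamma'_b\le0.$$
Let $x$ be the $w$-part of the moved vector, and divide that vector by $s$. The first $r+1$ coordinates of the tuple form the matrix
$$\mathbf V=\begin{pmatrix}\mathbf U&x/s\\ \gamma\mathbf U&\gamma'x/s\end{pmatrix}=\begin{pmatrix}\mathbf I&0\\ \gamma&1\end{pmatrix}\begin{pmatrix}\mathbf U&x/s\\0&\xi\end{pmatrix},\qquad\xi=\frac{(\gamma'-\gamma)x}{s}.$$
The vector $x$ is within $\ell_1$-distance $\frac14$ of the $b$-th unit vector. Thus $|\xi|\ge(s-\frac14\cdot2s)/s=\frac12$. Using $\|\mathbf U\|_1,\|x\|_1\le\frac54$ and $\|\mathbf U^{-1}\|_1\le\frac43$, we get
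$$\|\mathbf V\|_1\le\tfrac52,\qquad\|\mathbf V^{-1}\|_1\le2\cdot\tfrac{16}3<11.$$

Subdivide the group by placing each entry of $\mathbf V$ in a grid of mesh $1/(44D)$ on $[-3,3]$. In each resulting cell, choose one tuple, with matrix $\mathbf V_0$, and multiply the first $r+1$ coordinates by $\mathbf V_0^{-1}$. Then $\|\mathbf V_0^{-1}\mathbf V-\mathbf I\|_1\le11/44$, so the cell is a pack of rank $r+1$.

*Number of rounds.* Give each vector a score, equal to the rank of its pack, or to $D+1$ if it is retired. Processing a pack increases the total score by at least $rt/(4D)$. Indeed, either at least $3rt/4$ vectors retire, or there are $q\ge t/8$ moves, each gaining
$$(r+1)^2+(r-1)^2-2r^2=2.$$
While more than $n/2$ vectors are unretired, a round therefore gains more than $n/(8D)$. The total gain is at most $Dn$, so $8D^2$ rounds suffice.

*Size and time.* In one round, a pack produces $D^{O(D^2)}$ packs and bundles. This gives $D^{O(D^4)}$ bundles in all. Medians and donors are found by linear-time selection (Blum et al., 1973). Partners are found with one scan for each choice of $(i,b)$ and sign. Grid cells are formed by splitting on one entry at a time. Each round thus costs $\mathrm{poly}(m)\,n$. ∎

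## A.3 Multidimensional search

This section follows Megiddo (1984) and Megiddo and Tamir (1993), with Lemma A.3 as the pruning step.

For a system and an affine subspace $L\subseteq\mathbb R^m$, let $z_L$ minimize $\Phi$ on $L$. It is the unique point of $L$ where $F$ is orthogonal to the directions of $L$. To *solve on $L$* is to compute $z_L$ and $F(z_L)$.

**Lemma A.4.** *Given $n$ affine functions and an integer $s\ge1$, one can find the signs at $z_L$ of all but $2^{-s}n$ of them. This takes $2^{\mathrm{poly}(m)}s$ solves on hyperplanes of $L$ and $2^{\mathrm{poly}(m)}s(n+1)$ further time.*

*Proof.* First consider one affine function $\tau$. If it is constant on $L$, evaluate it. Otherwise solve on $L'=L\cap\{\tau=0\}$. By orthogonality, there is a computable scalar $\lambda$ with
$$F(z_{L'})^\top(z-z_{L'})=\lambda\tau(z)\qquad(z\in L).$$
If $\lambda=0$, then $z_L=z_{L'}$ and $\tau(z_L)=0$. Otherwise $\Phi(z_L)<\Phi(z_{L'})$, and convexity gives $\lambda\tau(z_L)<0$. One solve therefore determines the sign.

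Now regard the nonzero functions as vectors in $\mathbb R^D$. Evaluation at $z_L$ is a linear functional on this space. Apply Lemma A.3 and determine the sign of every test. This reveals at least a $1/(2D)$ fraction of the unknown signs. Repeat on the remaining functions, for $2Ds$ rounds in all. ∎

Suppose a pattern $\pi$ of $B_j$ is valid at $v_j+z_L$. Replacing $B_j$ by $\pi$ gives a system with the same residual at $z_L$, and hence the same solution on $L$. We add the resulting affine term to a single stored affine map, the *summary*. We call this *folding* class $j$. Folds made inside a recursive call are local to that call.

**Lemma A.5.** *A system given by a summary and $n$ unfolded classes can be solved on any $L$ in time $2^{\mathrm{poly}(m)}(n+1)$.*

*Proof.* If $n=0$, solve a linear system. If $L$ is a point, find valid patterns by direct evaluation and fold all classes.

Otherwise, list the at most $Nn$ functions $z\mapsto g(v_j+z)$ with $j$ unfolded and $g\in\mathcal H_{B_j}$. Lemma A.4 with $s=\lceil\log_2(2N)\rceil$ leaves at most $n/2$ signs unknown. Fold the classes whose signs are all known, and repeat.

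Let $T_d(n)$ bound the time for $\dim L=d$ and at most $n$ unfolded classes. For some $Q=2^{\mathrm{poly}(m)}$, we have $T_0(n)\le Q(n+1)$, $T_d(0)\le Q$, and
$$T_d(n)\le Q\,(T_{d-1}(n)+n)+T_d(\lfloor n/2\rfloor)\qquad(d,n\ge1).$$
Induction on $d$ gives $T_d(n)\le(6Q)^{d+1}(n+1)$. ∎

## A.4 The bundle solver

**Proposition A.6.** *For every positive semidefinite $\mathbf K$, problem (1) can be solved in time $\mathrm{poly}(m)\,k+2^{\mathrm{poly}(m)}$.*

*Proof.* First let $\mathbf K$ be positive definite. Call class $j$ *ordinary* if $j\notin\{y_1,\dots,y_m\}$. Ordinary classes share the box $[0,C]^m$ and its list $\mathcal H$.

*The tree.* Fix a depth $\ell$, chosen below. The root holds the vectors $(v_j,1)$ of the ordinary classes. At each node of depth less than $\ell$, apply Lemma A.3. The children are the parts of the bundles and the set of uncovered vectors, with empty nodes omitted. Each leaf stores its classes, their number, and the sum of their $v_j$. The tree has $2^{\mathrm{poly}(m)\ell}$ nodes and is built in time $\mathrm{poly}(m)\,\ell k$.

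For $g\in\mathcal H$ and $z\in\mathbb R^m$, let $h_{g,z}$ be the linear functional on $\mathbb R^D$ with $h_{g,z}(x,1)=g(x+z)$. For fixed $u$, the map $z\mapsto h_{g,z}(u)$ is affine. Let $\mathcal T$ list these maps for all $g\in\mathcal H$ and all tests $u$ in the tree. Then $|\mathcal T|\le2^{\mathrm{poly}(m)\ell}$.

Suppose the signs of $\mathcal T$ at $z$ are known, and fix $g$. At each internal node, the children certified for $h_{g,z}$ hold at least a $1/(2D)$ fraction of its vectors. The leaves with no certified node on their path from the root therefore hold at most $\varepsilon k$ vectors, where $\varepsilon=e^{-\ell/(2D)}$.

Call a leaf *open* if it is such a leaf for some $g$, and *closed* otherwise. Open leaves hold at most $N\varepsilon k$ classes. In a closed leaf, each $g(v_j+z)$ has a known sign that does not depend on $j$. One known pattern is then valid for all of its classes, and they can be folded together using the stored number and sum.

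*The search.* To solve the original system on $L$, do the following.

1. Find all signs of $\mathcal T$ at $z_L$ by Lemma A.4, with $s=\lceil\log_2(|\mathcal T|+2)\rceil$. Use the present procedure recursively for the solves on hyperplanes.
2. Fold every closed leaf.
3. Apply Lemma A.5 to the at most $N\varepsilon k+m$ remaining classes.

Starting from $L=\mathbb R^m$, there are at most $(2^{\mathrm{poly}(m)}\ell)^m$ invocations. Apart from its recursive calls in step 1, each costs $2^{\mathrm{poly}(m)\ell}+2^{\mathrm{poly}(m)}\varepsilon k$.

Once $z^*$ is known, output each $a_{B_j}(v_j+z^*)$. Use the known pattern for classes in closed leaves, and try all patterns for the other classes. The total time is
$$\mathrm{poly}(m)\,\ell k+2^{\mathrm{poly}(m)\ell}+2^{\mathrm{poly}(m)}\ell^me^{-\ell/(2D)}k,\tag{4}$$
where the polynomials do not depend on $\ell$. Take $\ell=D^{c_0}$ for a sufficiently large absolute constant $c_0$. The last term is then at most $k$.

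*Singular $\mathbf K$.* The tree does not depend on $\mathbf K$, so build it as before. Run the search for $\mathbf K+\eta\mathbf I$ with $\eta$ symbolic. The search uses no square roots. Store its numbers as rational functions of $\eta$ in lowest terms, and compare them as $\eta\downarrow0$. Any finite part of this run agrees with the real run for all small $\eta>0$. Hence it obeys the same bound on the number of steps, and its result is correct for all small $\eta$.

We next bound the degrees. The coefficients of all maps $a_\pi$ and all lists $\mathcal H_{B_j}$ have the common denominator $\prod_{J\subseteq[m]}\det(\mathbf K_{JJ}+\eta\mathbf I)$. This denominator and the numerators have degree at most $m2^m+1$. The same holds for real linear combinations of these coefficients. That covers every summary and every function given as input to Lemma A.4.

Every other number is obtained from these by an arithmetic circuit of depth $\mathrm{poly}(m)$. Indeed, Lemma A.3 has $\mathrm{poly}(m)$ rounds, each of depth $\mathrm{poly}(m)$, because a median only selects an existing number. Each subspace $L$ is cut out by at most $m$ of the resulting tests. The quantities $z_L$, $F(z_L)$ and $\lambda$ come from linear algebra on such tests and a summary.

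Degrees at most double at each level of a circuit, so they stay below $2^{\mathrm{poly}(m)}$, independently of $\ell$ and $k$. Each symbolic operation thus costs $2^{\mathrm{poly}(m)}$. This only enlarges the polynomials in the last two terms of (4), and we choose $c_0$ accordingly.

The resulting minimizer is rational in $\eta$ and lies in the compact feasible set of (1). It therefore has a limit as $\eta\downarrow0$, and this limit solves (1) by continuity. In a closed leaf, the minimizer has the form $a_j(\eta)=\mathbf M(\eta)v_j+b(\eta)$. Its limit is $\mathbf M_0v_j+b_0$, where $\mathbf M_0$ and $b_0$ are the constant Laurent coefficients. These are computed once per leaf, so each class in the leaf still costs only $\mathrm{poly}(m)$ to output. ∎

## A.5 Settling bounds

Fix a box $B$ and a point $p$. Let $a=a_B(p)$ and $\zeta=(\mathbf I-\mathbf K)a+p$. The optimality condition is $a=\mathrm{clip}_B(\zeta)$, where $\mathrm{clip}_B$ is the Euclidean projection onto $B$.

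For a bound $e$ with value $\beta$ in coordinate $i$, let $s_e(x)=x_i-\beta$ if $e$ is a lower bound, and $s_e(x)=\beta-x_i$ if it is an upper bound. Its *margin* is $\mu_e(p)=s_e(\zeta)$. Since $0\preceq\mathbf I-\mathbf K\preceq(1-1/\kappa)\mathbf I$, margins are $\kappa$-Lipschitz in $p$.

If $\mu_e(p)>0$, we may move the endpoint to infinity. If $\mu_e(p)<0$, we may shrink the side to the endpoint. We call either operation *settling* $e$. It preserves $\mathrm{clip}_B(\zeta)$, and hence preserves $a$, $\zeta$ and the margins of the remaining bounds at $p$.

Let $\bar B$ be the affine hull of $B$, which is a flat box. Put
$$\bar a=a_{\bar B}(p),\qquad\sigma=\Big(\sum_es_e(\bar a)^2\Big)^{1/2}.$$

**Lemma A.7.** *We have $\|a-\bar a\|\le\kappa\sigma$. If $\sigma>0$, some bound has $|\mu_e(p)|\ge\sigma/(5m\kappa)$.*

*Proof.* On $\bar B$, the objective is $\frac12(x-\bar a)^\top\mathbf K(x-\bar a)$ plus a constant. Comparing $a$ with $\mathrm{clip}_B(\bar a)$ gives
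$$\|a-\bar a\|\le\sqrt\kappa\,\|\mathrm{clip}_B(\bar a)-\bar a\|\le\kappa\sigma.$$

Let $\mu=\max_e|\mu_e(p)|$, and let $J$ index the non-point sides. For $i\in J$, clipping gives $|a_i-\zeta_i|\le\mu$. Also $a-\zeta=\mathbf Ka-p$, so $a-\bar a=\mathbf G_J(a-\zeta)$ has norm at most $\kappa\sqrt m\,\mu$. Hence $|s_e(\bar a)|\le(2+\kappa\sqrt m)\mu$ for every $e$. There are at most $2m$ bounds, so $\sigma\le5m\kappa\mu$. ∎

We use the following form of the ellipsoid method (Bubeck, 2015, Theorem 2.4, after rescaling to a cube; bisection when $d=1$). Let $\psi$ be convex and differentiable on a bounded full-dimensional box in $\mathbb R^d$, and let $0<\epsilon<1$. Within $O(d^2\log(2d/\epsilon))$ steps, the method visits a point $x$ of the box with
$$\psi(x)-\min\psi\le\epsilon(\max\psi-\min\psi).$$
Each step uses at most one gradient and $O(d^2)$ further operations.

**Lemma A.8.** *(i) The vector $a_B(p)$ can be computed exactly in time $\mathrm{poly}(m)\log(2\kappa)$.*

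*(ii) Given a system, a point $z_0$ and $0<\eta<1$, one can find $z$ with $\|F(z)\|\le\eta\|F(z_0)\|$ in $O(m^2\log(mk\kappa/\eta))$ steps. Each step costs one evaluation of $F$ and $O(m^2)$ further time.*

*Proof.* (i) If $\sigma=0$, return $\bar a$. Otherwise intersect $B$ with the cube of radius $2\kappa\sigma$ about $\bar a$. By Lemma A.7, this box contains $a$ and is full-dimensional in the coordinates $J$. The objective varies on it by at most $2m\kappa^2\sigma^2$ and is $\kappa^{-1}$-strongly convex.

After $\mathrm{poly}(m)\log(2\kappa)$ operations, the best visited point $x$ therefore has $\|x-a\|\le\sigma/(15m\kappa)$. Using $x$ in place of $a$ estimates every margin with at most this error. By Lemma A.7, the estimate of largest modulus exceeds the error, so it has the correct sign. Settle that bound and repeat, at most $2m$ times.

(ii) By (3), $z^*$ lies in the cube of radius $R=\|F(z_0)\|$ about $z_0$. We may assume $R>0$. The function $\Phi$ varies on this cube by at most $2mk\kappa R^2$. Moreover, $\|F(z)\|^2\le2k\kappa(\Phi(z)-\Phi(z^*))$. Take $\epsilon=\eta^2/(4mk^2\kappa^2)$ and return the visited point with smallest $\|F\|$. ∎

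## A.6 The peeling solver

The solver modifies the boxes by settling bounds according to their margins at $v_j+z^*$. This preserves $z^*$ and every $a_{B_j}(v_j+z^*)$. The notation below refers to the current system.

For a bound $e$ of class $j$, write $\mu_e[z]=\mu_e(v_j+z)$, and define $h_e\in\mathbb R^D$ by
$$h_e^\top(z,1)=s_e\big(a_{\bar B_j}(v_j+z)\big).$$
For $S\subseteq[k]$, let $F_S$ be the residual of the system in which $B_j$ is replaced by $\bar B_j$ for all $j\notin S$. Let
$$\theta_S(z)=\Big(\sum_{e\text{ a bound of a class outside }S}\big(h_e^\top(z,1)\big)^2\Big)^{1/2},\qquad\Lambda=(5mk\kappa)^{D+2}.$$
The functions $F_S$, $\theta_S$ and $\mu_e[\cdot]$ are $\Lambda$-Lipschitz. Lemma A.7 gives
$$\|F(z)-F_S(z)\|\le\Lambda\,\theta_S(z).\tag{5}$$

Keep a binary tree of depth $\nu=\lceil\log_2k\rceil$ whose leaves are the classes. Each node stores $\sum h_eh_e^\top$ and $\sum a_{\bar B_j}(v_j+\cdot)$, summed over the classes below it that are outside $S$. Updating one class costs $\mathrm{poly}(m)\log k$. Evaluating $\theta_S$ costs $\mathrm{poly}(m)$. By Lemma A.8(i), evaluating $F_S$ and the margins in $S$ costs $\mathrm{poly}(m)(|S|+1)\log(2\kappa)$.

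**Lemma A.9.** *In time $\mathrm{poly}(m)\log k$, one can find a set of at most $D$ classes outside $S$, called a layer, with the following property. If $\theta_S(z^*)>0$, some bound in the layer has $|\mu_e[z^*]|\ge\theta_S(z^*)/\Lambda$.*

*Proof.* We choose pivots $g_1,g_2,\dots$ among the $h_e$ outside $S$. Let $\Pi_l$ be the orthogonal projection onto $\{g_1,\dots,g_{l-1}\}^\perp$. At any node, $\sum\|\Pi_lh_e\|^2$ is the trace of $\Pi_l$ times the stored matrix.

Stop if this sum is zero at the root. Otherwise descend, always to a child with the largest sum. At the leaf, choose as $g_l$ the vector $h_e$ that maximizes $\|\Pi_lh_e\|$. With $M=2\sqrt{mk}$, every bound outside $S$ then satisfies
$$\|\Pi_lh_e\|\le M\|\Pi_lg_l\|.$$
There are at most $D$ pivots, and their classes form the layer.

The vectors $q_l=\Pi_lg_l$ are orthogonal. Every $h_e$ outside $S$ is a combination of them with coefficients of modulus at most $M$. In particular, $g_l-q_l$ is such a combination of $q_1,\dots,q_{l-1}$.

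Put $x=(z^*,1)$ and $\omega=\max_l|g_l^\top x|$. Induction gives $|q_l^\top x|\le(1+M)^{l-1}\omega$, and hence $|h_e^\top x|\le(1+M)^D\omega$. Thus $\theta_S(z^*)\le(1+M)^{D+1}\omega$. The class of the pivot attaining $\omega$ has $\sigma\ge\omega$ at $z^*$, and Lemma A.7 finishes the proof. ∎

**Peeling solver.**

1. Set $S=\emptyset$ and compute the zero $z_0$ of the affine map $F_\emptyset$. If $\theta_\emptyset(z_0)=0$, output the vectors $a_{\bar B_j}(v_j+z_0)$ and halt.
2. For $t=0,1,\dots,\nu$:
   - Add successive layers to $S$ until it consists of $2^t$ layers, some possibly empty.
   - By Lemma A.8(ii), find $\hat z$ with $\|F_S(\hat z)\|\le\Lambda^{-6\nu-8}\|F_S(z_0)\|$.
   - Put $R=\|F_S(\hat z)\|+\Lambda\theta_S(\hat z)$.
   - If at least $2^{t-1}$ bounds in $S$ have $|\mu_e[\hat z]|>\Lambda R$, settle them according to these signs and return to step 1.

**Proposition A.10.** *The peeling solver returns the minimizer of (1) in time $\mathrm{poly}(m)\,k\log^2k\,\log^2(2\kappa)$.*

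*Proof.* *Correctness.* By (3) and (5), $\|\hat z-z^*\|\le\|F(\hat z)\|\le R$. Every settled bound therefore has the same margin sign at $\hat z$ and at $z^*$. If $\theta_\emptyset(z_0)=0$, Lemma A.7 gives $a_{B_j}(v_j+z_0)=a_{\bar B_j}(v_j+z_0)$ for all $j$. Then $F(z_0)=0$, and the output is correct.

*Step 2 always succeeds.* Let $\theta_t$ be $\theta_S(z^*)$ in trial $t$, and let $\theta_{-1}=\theta_\emptyset(z^*)$. This sequence is nonincreasing. If $\theta_{-1}$ were zero, (5) would give $z_0=z^*$, and step 1 would have halted. Layers are nonempty as long as $\theta_S(z^*)>0$, so $\theta_\nu=0$.

Take the first $t\ge0$ with $\theta_t\le\delta:=\Lambda^{-6}\theta_{t-1}$. Then $\delta\ge\Lambda^{-6\nu-6}\theta_{-1}>0$. We show that trial $t$ succeeds if it is reached.

By (5) and (3) for $F_\emptyset$, we have $\|z_0-z^*\|\le\|F_\emptyset(z^*)\|\le\Lambda\theta_{-1}$. Hence
$$\|F_S(z_0)\|\le\Lambda\theta_t+\Lambda^2\theta_{-1}\le2\Lambda^2\theta_{-1},$$
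and so $\|F_S(\hat z)\|\le2\delta$. Also $\|F_S(z^*)\|\le\Lambda\delta$. Applying (3) to $F_S$, we obtain in turn
$$\|\hat z-z^*\|\le2\Lambda\delta,\qquad\theta_S(\hat z)\le3\Lambda^2\delta,\qquad R\le4\Lambda^3\delta.$$

Each of the first $\lceil2^{t-1}\rceil$ layers was extracted while $\theta_S(z^*)\ge\theta_{t-1}$. By Lemma A.9, each contains a bound with
$$|\mu_e[z^*]|\ge\Lambda^5\delta>2\Lambda R.$$
These bounds are distinct and satisfy $|\mu_e[\hat z]|>\Lambda R$, as required.

*Time.* Trial $t$ has $|S|\le D2^t$ and uses $\mathrm{poly}(m)\log k\,\log(k\kappa)$ evaluations of $F_S$. A pass through step 2 that ends at trial $t$ therefore costs
$$2^t\,\mathrm{poly}(m)\log^2k\,\log^2(2\kappa),$$
including earlier trials, tree updates and the next step 1. It removes at least $2^{t-1}$ bounds. There are at most $2mk$ bounds initially, and the claim follows. ∎

## A.7 Putting it all together

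Proposition A.6 is Theorem 3.1(b). Choose an absolute integer $c$ such that its additive term is at most $2^{D^c}$.

If $k\ge2^{D^c}$, the bundle solver takes time $\mathrm{poly}(m)\,k$. Otherwise $\log_2k<D^c$, and by Proposition A.10 the peeling solver takes time $\mathrm{poly}(m)\,k\log^2(2\kappa)$. This proves Theorem 3.1(a). ∎
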